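\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A Short Proof of Identifiability for Domain Adaptation\\ Under Hidden Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
García Meixide and Ríos Insua proved that, when the covariate means of the training environments span the covariate space, the Generative Invariance risk identifies both the causal parameter and the covariance between covariates and noise. We deduce their theorem, including existence and uniqueness of the minimizer, from the identity $\E r^2=(\E r)^2+\Var r$. The proof needs no gradient computation and no rank lemma. Applied to empirical measures, the same identity gives their closed-form estimators. Their finite-sample bound then follows, in a stronger form, from Jensen's and Markov's inequalities. We also show that the covariance in their asymptotic normality theorem needs a correction, and we prove the corrected statement.

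\medskip
\noindent\emph{Key words:} Domain Adaptation; Identifiability; Instrumental Variables.
\end{abstract}

\section{Introduction}\label{sec:intro}

When an unobserved variable drives both the covariates and the response, a regression fitted in one population can fail in another. The causal coefficient $\beta_*$ is stable across populations, but a prediction based on it alone ignores what the covariates reveal about the noise. To adapt to a new domain one must identify both effects and then estimate them.

Data from several environments have been used for this purpose in two main ways. One looks for a quantity that the environments share, such as a conditional law \citep{peters} or the inner product of covariates and residuals \citep{dantzig}. The other gives up some causal accuracy in exchange for protection against shifts of bounded size \citep{anchor}. Generative Invariance (GI), proposed by \citet{gi}, henceforth GR, belongs to the first family. It assumes that the covariance $K_*$ between covariates and noise is shared, and recovers $(\beta_*,K_*)$ from a least-squares risk. The main theorem of GR says that this succeeds whenever the environment means of the covariates span $\R^p$. The Bayesian version of the method \citep{bgi} relies on this theorem.

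The only earlier proof of the full result that we know is that of GR. It expands the risk, derives and combines two coupled gradient systems, and then shows that a sum of rank-one matrices is invertible by means of a basis-completion lemma and the Sherman--Morrison formula. This article avoids all of these steps. In the coordinates $(\beta,\beta+K)$ the risk is a sum of two unrelated terms, and each is minimized at sight.

The ingredients are classical. Fitting a regression to group means goes back to \citet{wald}, and \citet{angrist} treats it as two-stage least squares with group indicators as instruments. The bare fact that spanning means determine $\beta_*$ is thus the usual rank argument for instrumental variables (IV); see \citet[Section 2.1]{long}. We use that one-line argument and do not claim to shorten it. It does not describe the minimizer of the GI risk, which is the part we simplify. For that part we use the between--within decomposition of panel data analysis \citep{mundlak,vanpraag}. On the finite-sample side, the closest work besides GR is \citet{xia}, who study just-identified IV with bounded scores through suprema of empirical processes.

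Our contributions are the following.
\begin{itemize}
\item We prove the identifiability theorem from one identity, for arbitrary positive environment weights, unequal noise variances and possibly singular covariate covariances. The closed-form estimators come from the same identity.
\item We prove the finite-sample bound of GR from a single scalar lemma. No norm concentration theorem or eigenvalue perturbation theorem is needed, and the failure probability $12Ze^{-cp}$ improves to $3e^{-p}$.
\item We give a counterexample to the asymptotic covariance stated by GR and prove asymptotic normality with the correct one, which is that of two-stage least squares.
\end{itemize}

\subsection{Structure of the paper}

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:pop} contains the main theorem and its whole proof. Section~\ref{sec:emp} derives the estimators and Section~\ref{sec:asy} states their sampling properties, whose proofs are in Appendices~\ref{app:a} and~\ref{app:b}. No result of GR is used in any proof.

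\section{Notation and setup}\label{sec:setup}

In each training environment $z=1,\dots,Z$, the covariates $X_z\in\R^p$ and the response $Y_z\in\R$ have finite second moments and satisfy
\begin{equation}\label{model}
Y_z=\beta_*^TX_z+\varepsilon_z,\qquad \E\varepsilon_z=0,\qquad \Cov(X_z,\varepsilon_z)=K_* .
\end{equation}
Hidden confounding appears as $K_*\neq0$. Write $\mu_z=\E X_z$ and $\Sigma_z=\Cov X_z$. A parameter is \emph{identifiable} if it is determined by the laws of the pairs $(X_z,Y_z)$, $z=1,\dots,Z$. Both parameters matter for prediction: in a Gaussian test environment $z=0$ that obeys \eqref{model} and has invertible $\Sigma_0$, the regression function is $x\mapsto\beta_*^Tx+K_*^T\Sigma_0^{-1}(x-\mu_0)$.

Fix positive weights $w_1,\dots,w_Z$ with sum one, and put
\[
\Phi=\sum_z w_z\mu_z\mu_z^T,\qquad \bar\Sigma=\sum_z w_z\Sigma_z .
\]
The GI risk is
\begin{equation}\label{risk}
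R(\beta,K)=\sum_z w_z\,\E\Big[\big(Y_z-\beta^TX_z-K^T(X_z-\mu_z)\big)^2\Big],\qquad (\beta,K)\in\R^p\times\R^p .
\end{equation}
GR state their population results for $w_z=1/Z$ and positive definite $\Sigma_z$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

\section{Population Generative Invariance}\label{sec:pop}

\subsection{One dimensional feature}

The idea is visible when $p=Z=1$. A second moment is a squared mean plus a variance, so
\[
R(\beta,K)=\mu_1^2(\beta_*-\beta)^2+\Var\big(Y_1-(\beta+K)X_1\big).
\]
Whatever $\beta$ is, $K$ can be chosen to bring the second term to its minimum. Hence, if $\mu_1\ne0$, the first term forces $\beta=\beta_*$. What remains is $\Var(\varepsilon_1-KX_1)$, which is smallest when $K\Var X_1=K_*$.

\subsection{Multivariate features}

The general argument is the same. We first give it without assuming \eqref{model}, so that it also applies to empirical measures.

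\begin{proposition}\label{prop:split}
For any laws of $(X_z,Y_z)$ with finite second moments, $R$ attains its minimum. A pair $(\beta,K)$ is a minimizer if and only if
\begin{equation}\label{char}
\beta\ \text{ minimizes }\ B(\beta):=\sum_z w_z(\E Y_z-\beta^T\mu_z)^2
\quad\text{and}\quad
\bar\Sigma K=\sum_z w_z\Cov(X_z,\,Y_z-\beta^TX_z).
\end{equation}
\end{proposition}

\begin{proof}
The residual in \eqref{risk} has mean $\E Y_z-\beta^T\mu_z$ and differs from $Y_z-(\beta+K)^TX_z$ by a constant. Therefore
\begin{equation}\label{split}
R(\beta,K)=B(\beta)+\sum_z w_z\Var(Y_z-h^TX_z),\qquad h:=\beta+K .
\end{equation}
Since $\beta$ and $h$ vary freely, the two terms are minimized separately. Each is a linear least-squares criterion, so it attains its minimum by orthogonal projection. For the second term, the orthogonality condition is $\sum_z w_z\Cov(X_z,Y_z-h^TX_z)=0$, which is the second half of \eqref{char}.
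\end{proof}

Inserting the model gives the main theorem.

\begin{theorem}[Identifiability]\label{thm:main}
Assume \eqref{model} and suppose that $\mu_1,\dots,\mu_Z$ span $\R^p$. Then $\beta_*$ and $K_*$ are identifiable. More precisely, $R$ attains its minimum, and its minimizers are exactly the pairs with
\[
\beta_{opt}=\beta_*,\qquad \bar\Sigma K_{opt}=K_* .
\]
In particular, the minimizer is unique when $\bar\Sigma$ is positive definite.
\end{theorem}

\begin{proof}
By \eqref{model}, $B(\beta)=\sum_z w_z\{(\beta_*-\beta)^T\mu_z\}^2$. As the means span $\R^p$, this vanishes at $\beta=\beta_*$ and nowhere else. At that point $Y_z-\beta^TX_z=\varepsilon_z$, so the second half of \eqref{char} reads $\bar\Sigma K=K_*$. Finally, $R$ and $\bar\Sigma$ depend only on the laws of the $(X_z,Y_z)$, and hence so do $\beta_*$ and $K_*$.
\end{proof}

\begin{remark}
The noise variances play no role and may change with $z$. An intercept, which makes $\bar\Sigma$ singular, is allowed. The spanning condition cannot be weakened for this risk: if $v$ is orthogonal to every $\mu_z$, then \eqref{split} gives $R(\beta+v,K-v)=R(\beta,K)$.
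\end{remark}

\begin{remark}
GR write the minimization with $K$ restricted to ellipsoids $K^T\Sigma_z^{-1}K<\sigma_Y^2$ that contain $K_*$, where $\sigma_Y^2$ is the noise variance. Their proof and their estimator treat the unrestricted problem, as we do. If $\bar\Sigma^{-1}K_*$ satisfies the restriction, Theorem~\ref{thm:main} shows that it is also the unique restricted minimizer. It need not do so: for $p=Z=1$, $\sigma_Y=1$ and $\Sigma_0=\Sigma_1=K_*=1/4$, the restriction is $|K|<1/2$ while $K_{opt}=1$. The restriction belongs on the covariance $\bar\Sigma K$, and there it leaves the conclusion unchanged.
\end{remark}

\section{Empirical Generative Invariance}\label{sec:emp}

Suppose that environment $z$ supplies $n_z$ i.i.d.\ copies of $(X_z,Y_z)$. From now on $N=\sum_z n_z$ and $w_z=n_z/N$, and $\widehat\mu_z$, $\bar Y_z$, $\bar\varepsilon_z$ denote sample averages in environment $z$. Stack the data in $X\in\R^{N\times p}$ and $Y\in\R^N$, and obtain $M$ from $X$ by replacing each row with the average of its environment. At the empirical measures, the risk \eqref{risk} equals
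\[
N^{-1}\|Y-X\beta-(X-M)K\|^2 .
\]
Let $(\widehat\beta,\widehat K_{opt})$ be a minimizer. The GI estimators are $\widehat\beta$ and $\widehat K=\sum_z w_z\widehat\Sigma_z\widehat K_{opt}$, where $\widehat\Sigma_z$ is the sample covariance with divisor $n_z$.

Let $A$ and $\widehat A$ be the $Z\times p$ matrices with rows $\sqrt{n_z}\,\mu_z^T$ and $\sqrt{n_z}\,\widehat\mu_z^T$. Let $y,e\in\R^Z$ have entries $\sqrt{n_z}\,\bar Y_z$ and $\sqrt{n_z}\,\bar\varepsilon_z$. Then $A^TA=N\Phi$, $\widehat A^T\widehat A=M^TM$ and $\widehat A^Ty=M^TY$.

\begin{theorem}[Closed-form estimators]\label{thm:closed}
If $M^TM$ is invertible, then
\[
\widehat\beta=(M^TM)^{-1}M^TY\qquad\text{and}\qquad \widehat K=N^{-1}X^T(Y-X\widehat\beta).
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:split} to the empirical measures. The first half of \eqref{char} says that $\widehat\beta$ minimizes $\|y-\widehat A\beta\|^2$. Thus $\widehat A^T(y-\widehat A\widehat\beta)=0$, which gives the first formula. The second half says that $N\widehat K=X^T(Y-X\widehat\beta)-\widehat A^T(y-\widehat A\widehat\beta)$, and the last term is zero.
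\end{proof}

Averaging \eqref{model} within environments gives $y=\widehat A\beta_*+e$. Since $\widehat\beta$ minimizes $\|y-\widehat A\beta\|^2$, whatever the rank of $\widehat A$, we obtain the usual least-squares error identity
\begin{equation}\label{proj}
\widehat A(\widehat\beta-\beta_*)=\widehat\Pi e,
\end{equation}
where $\widehat\Pi$ is the orthogonal projection onto the column space of $\widehat A$. Both theorems of the next section follow from \eqref{proj}.

\section{Generative Invariance asymptotics}\label{sec:asy}

Call a real random variable $\xi$ \emph{$L$-sub-Gaussian} if $\E\exp(s\xi)\le\exp(s^2L^2/2)$ for all $s\in\R$, where $L>0$. Put $\lambda=\lambda_{\min}(\Phi)$, $\lambda_M=\max_z\lambda_{\max}(\Sigma_z)$ and $\|\mu_M\|=\max_z\|\mu_z\|$. Since $v^T\Phi v=\sum_z w_z(v^T\mu_z)^2$, the means span $\R^p$ exactly when $\lambda>0$.

Standardize the covariates as $X_z-\mu_z=C_zW_z$, where $C_zC_z^T=\Sigma_z$ and $W_z=C_z^{+}(X_z-\mu_z)$, with $C_z^+$ the pseudoinverse. We assume that
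\begin{equation}\label{sg}
\varepsilon_z\text{ and every coordinate of }W_z\text{ are $L$-sub-Gaussian},\qquad z=1,\dots,Z.
\end{equation}
Such an $L$ exists whenever the noise and the covariate components are sub-Gaussian, which is the hypothesis of GR. The variables in \eqref{sg} may depend on each other in any way.

\begin{theorem}[Finite-sample bound]\label{thm:finite}
Assume \eqref{model}, \eqref{sg} and $\lambda>0$. Let $u>0$, and suppose that the average sample size $\bar n=N/Z$ satisfies $\bar n\ge16L^2\lambda_Mpu/\lambda$. Then, with probability at least $1-3\exp(-u)$, the matrix $M^TM$ is invertible and
\[
\|\widehat\beta-\beta_*\|\le4L\sqrt{\frac{u}{\lambda\bar n}} .
\]
\end{theorem}

GR assert a radius of order $\max_z\sqrt{p/n_z}$ with failure probability $12Z\exp(-cp)$, for an absolute constant $c$, under condition \eqref{grcond} below. This is contained in the case $u=p$.

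\begin{corollary}\label{cor:gr}
Assume \eqref{model}, \eqref{sg} and $\lambda>0$, and suppose that for every $z$
\begin{equation}\label{grcond}
n_z>\frac{4}{\lambda^2}\Big((L^4+1)\lambda_Mp+2(L^2+1)\|\mu_M\|\sqrt{\lambda_Mp}\Big)^2 .
\end{equation}
Then $\beta_{opt}=\beta_*$ and
\[
\Prob\Big(\|\widehat\beta-\beta_{opt}\|>\frac{4L}{\sqrt\lambda}\,\max_z\sqrt{\frac{p}{n_z}}\Big)\le3\exp(-p).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives $\beta_{opt}=\beta_*$. We have $\|\mu_M\|^2\ge\tr\Phi\ge p\lambda$ and $L^2+1\ge2L$. Keeping only the second summand in \eqref{grcond} therefore gives $n_z>64L^2\lambda_Mp^2/\lambda$. Apply Theorem~\ref{thm:finite} with $u=p$ and use $\bar n\ge\min_z n_z$.
\end{proof}

The trace inequality is what makes an elementary proof possible. It shows that \eqref{grcond} contains a spare factor of $p$, so a crude tail bound for $\widehat A-A$ is enough. GR use instead a concentration theorem for the Euclidean norm that requires independent coordinates, which standardization does not provide in general.

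We turn to the limit law.

\begin{theorem}[Asymptotic normality of $\widehat\beta$]\label{thm:clt}
Fix $p$, $Z$ and laws satisfying \eqref{model}, with means that span $\R^p$ and with $\Var\varepsilon_z=\sigma_Y^2>0$ for all $z$. Suppose that the $Z$ samples are independent. As $\min_z n_z\to\infty$,
\[
\sigma_Y^{-1}(N\Phi)^{1/2}(\widehat\beta-\beta_*)\ \xrightarrow{d}\ \mathcal N(0,I_p).
\]
\end{theorem}

This is the familiar limit for two-stage least squares \citep[cf.][Section 4.2]{long}. Second moments suffice, and the weights $w_z$ need not converge. In the version cited here, GR state the result with covariance $\Phi^{-1}\big(\sum_z w_z^2n_z^{-1}\Omega_z\big)\Phi^{-1}$, where
\[
\Omega_z=(\mu_z^T\beta_*)^2\Sigma_z-\mu_z^T\beta_*(K_*\mu_z^T+\mu_zK_*^T)+\sigma_Y^2\mu_z\mu_z^T .
\]
Theorem~\ref{thm:clt} is their statement with only the last term of $\Omega_z$ retained. With all three terms the statement is false, as the next example shows.

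\begin{example}
Take $p=Z=1$ and $\beta_*=1$, with $X_1\sim\mathcal N(1,1)$ independent of $\varepsilon_1\sim\mathcal N(0,1)$. Then $\widehat\beta=\bar Y_1/\widehat\mu_1$, so
\[
\sqrt{n_1}\,(\widehat\beta-1)=\sqrt{n_1}\,\bar\varepsilon_1/\widehat\mu_1\ \xrightarrow{d}\ \mathcal N(0,1).
\]
Here $\Phi=1$ and $\Omega_1=2$, so the formula above predicts a limiting variance of $2$. The discrepancy arises where the expansion in GR replaces $\widehat\mu_z\bar Y_z$ with $\mu_z\bar Y_z$. The omitted term has order $n_z^{-1/2}$ and cancels the contribution of the covariates.
\end{example}

\section{Conclusions}

The GI risk consists of a regression between environments and a regression within them. The first determines $\beta_*$ when the means span $\R^p$, and the second then determines $K_*$. This proves the identifiability theorem. It also reduces the study of $\widehat\beta$ to a least-squares problem with $Z$ rows, from which the finite-sample bound and the limit law follow directly. Confidence intervals, efficiency comparisons and source selection rules derived from $\Omega_z$ should be revisited with the covariance $\sigma_Y^2(N\Phi)^{-1}$.

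\begin{thebibliography}{99}

\bibitem[Angrist(1991)]{angrist}
Angrist, J.~D. (1991). Grouped-data estimation and testing in simple labor-supply models. \emph{Journal of Econometrics} \textbf{47}, 243--266.

\bibitem[García Meixide and Ríos Insua(2024)]{gi}
García Meixide, C. and Ríos Insua, D. (2024). Unsupervised domain adaptation under hidden confounding. arXiv:2402.15502. We refer to the version with this title; another version is titled \emph{Generative Invariance}.

\bibitem[García Meixide and Ríos Insua(2025)]{bgi}
García Meixide, C. and Ríos Insua, D. (2025). Predictive posteriors under hidden confounding. arXiv:2507.05170.

\bibitem[Long et~al.(2023)]{long}
Long, J.~P., Zhu, H., Do, K.-A. and Ha, M.~J. (2023). Estimating causal effects with hidden confounding using instrumental variables and environments. \emph{Electronic Journal of Statistics} \textbf{17}, 2849--2879.

\bibitem[Mundlak(1978)]{mundlak}
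Mundlak, Y. (1978). On the pooling of time series and cross section data. \emph{Econometrica} \textbf{46}, 69--85.

\bibitem[Peters et~al.(2016)]{peters}
Peters, J., Bühlmann, P. and Meinshausen, N. (2016). Causal inference by using invariant prediction: identification and confidence intervals. \emph{Journal of the Royal Statistical Society, Series B} \textbf{78}, 947--1012.

\bibitem[Rothenhäusler et~al.(2019)]{dantzig}
Rothenhäusler, D., Bühlmann, P. and Meinshausen, N. (2019). Causal Dantzig: fast inference in linear structural equation models with hidden variables under additive interventions. \emph{The Annals of Statistics} \textbf{47}, 1688--1722.

\bibitem[Rothenhäusler et~al.(2021)]{anchor}
Rothenhäusler, D., Meinshausen, N., Bühlmann, P. and Peters, J. (2021). Anchor regression: heterogeneous data meet causality. \emph{Journal of the Royal Statistical Society, Series B} \textbf{83}, 215--246.

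\bibitem[van Praag(2015)]{vanpraag}
van Praag, B.~M.~S. (2015). A new view on panel econometrics: is probit feasible after all? IZA Discussion Paper 9345.

\bibitem[Wainwright(2019)]{wainwright}
Wainwright, M.~J. (2019). \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press.

\bibitem[Wald(1940)]{wald}
Wald, A. (1940). The fitting of straight lines if both variables are subject to error. \emph{The Annals of Mathematical Statistics} \textbf{11}, 284--300.

\bibitem[Xia et~al.(2024)]{xia}
Xia, E., Wainwright, M.~J. and Newey, W. (2024). Instrumental variables: a non-asymptotic viewpoint. arXiv:2410.02015.

\end{thebibliography}

\appendix

\section{Auxiliary result for asymptotic theory}\label{app:a}

We need one standard inequality. The Gaussian averaging step in its proof is a textbook device; see \citet[Chapter 2]{wainwright}.

\begin{lemma}\label{lem:sg}
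If $\xi_1,\dots,\xi_m$ are $L$-sub-Gaussian, with any joint law, then for every $u>0$
\[
\Prob\Big(\sum_{k=1}^m\xi_k^2>4L^2mu\Big)\le\sqrt2\,\exp(-u).
\]
\end{lemma}

\begin{proof}
Let $G\sim\mathcal N(0,1)$ be independent of $\xi_k$. Integrating in the two possible orders gives
\begin{equation}\label{moment}
\E\exp\Big(\frac{\xi_k^2}{4L^2}\Big)=\E\exp\Big(\frac{G\xi_k}{\sqrt2\,L}\Big)\le\E\exp\Big(\frac{G^2}{4}\Big)=\sqrt2 .
\end{equation}
By convexity of the exponential, $\E\exp\big(\sum_k\xi_k^2/(4L^2m)\big)\le\sqrt2$. Now apply Markov's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}

A sum of $n$ independent $L$-sub-Gaussian variables, divided by $\sqrt n$, is $L$-sub-Gaussian, because moment generating functions multiply. This applies to the $Z$ entries of $e$. It also applies to the $Zp$ entries of the vectors $U_z=\sqrt{n_z}\,\bar W_z$, where $\bar W_z$ is the sample average of $W_z$. Row $z$ of $\widehat A-A$ is $(C_zU_z)^T$, and $\|C_z\|^2\le\lambda_M$. Two applications of Lemma~\ref{lem:sg} show that, outside an event of probability at most $2\sqrt2\exp(-u)\le3\exp(-u)$,
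\[
\|e\|^2\le4L^2Zu
\qquad\text{and}\qquad
\|\widehat A-A\|_F^2\le4L^2\lambda_MZpu\le N\lambda/4 .
\]
The last step is the hypothesis on $\bar n$. Since $A^TA=N\Phi$, every $v\in\R^p$ then satisfies
\[
\|\widehat Av\|\ge\|Av\|-\|(\widehat A-A)v\|\ge\tfrac12\sqrt{N\lambda}\,\|v\| .
\]
In particular $M^TM=\widehat A^T\widehat A$ is invertible. Taking $v=\widehat\beta-\beta_*$ and using \eqref{proj},
\[
\tfrac12\sqrt{N\lambda}\,\|\widehat\beta-\beta_*\|\le\|\widehat\Pi e\|\le\|e\|\le2L\sqrt{Zu}.
\]
This is the claimed bound, because $N=Z\bar n$. \qed

\begin{remark}[The constants in GR]
The finite-sample theorem of GR leaves $L$ and the radius unspecified, so we compare with the choices made in its proof.

First, the radius obtained there for $n_z=n$ is at least $2L\|\mu_M\|\lambda^{-1}\sqrt{2cp/n}$. For $c=1$ and $p\ge2$ this is at least the radius of Corollary~\ref{cor:gr}, since $\|\mu_M\|^2\ge2\lambda$. For $c=p=1$ the bound $12Z\exp(-cp)$ exceeds one.

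Second, that proof describes the coordinates $\xi$ of $U_z$ by $\E\exp(\xi^2/L^2)\le2$. By Jensen's inequality this implies the bound $\sqrt2$ in \eqref{moment}, which is all that we use.

Third, it attaches $L$ to the centered response in place of the noise. With that reading, write $e=(y-\E y)-(\widehat A-A)\beta_*$ and apply Lemma~\ref{lem:sg} to $y-\E y$. Our radius is then multiplied by $1+\|\beta_*\|\sqrt{\lambda_Mp}\le1+\|\beta_*\|\,\|\mu_M\|\sqrt{\lambda_M/\lambda}$, and it keeps the form asserted by GR.
\end{remark}

\section{Proof of asymptotic normality}\label{app:b}

We prove Theorem~\ref{thm:clt}. Put $S=(N\Phi)^{1/2}$, $Q=AS^{-1}$ and $\widehat Q=\widehat AS^{-1}$, so that $Q^TQ=I_p$. Since $S^2\succeq(\min_z n_z)\sum_z\mu_z\mu_z^T$ and the means span $\R^p$, we have $S^{-1}\to0$. Moreover, $\E\|\widehat A-A\|_F^2=\sum_z\tr\Sigma_z$ does not depend on the sample sizes. Hence $\widehat Q=Q+o_P(1)$.

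The entries of $e$ are independent, so the central limit theorem gives $e\xrightarrow{d}\mathcal N(0,\sigma_Y^2I_Z)$. With probability tending to one, $\widehat Q$ has full column rank, and then \eqref{proj} yields
\[
S(\widehat\beta-\beta_*)=(\widehat Q^T\widehat Q)^{-1}\widehat Q^Te=Q^Te+o_P(1).
\]
The deterministic matrices $Q$ lie in a compact set. Every sequence of sample sizes with $\min_z n_z\to\infty$ therefore has a subsequence along which $Q\to Q_0$, with $Q_0^TQ_0=I_p$. Along it, $Q^Te\xrightarrow{d}\mathcal N(0,\sigma_Y^2I_p)$. This limit does not depend on the subsequence, so it holds along the whole sequence. \qed

\end{document}
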